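# Smooth dropout in B-spline trees: how many leaves must stay active?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree of the ExSpliNet model multiplies the B-spline gates of its $L$ levels as if they were independent. At degree $q$, an input then activates $(q+1)^L$ leaves. We ask how many leaves are needed if independence is given up while the gates and the smoothness are kept. The answer is $2qL$ or $2qL+1$, compared with $qL+1$ if only continuity is required. More generally, suppose that any $k$ levels must remain independent, so that at least $R=\sum_{j\le k}\binom Lj q^j$ leaves are necessary. We prove that $2R-1$ leaves suffice, and that smoothness forces at least $R+qL-k$. The construction multiplies the tensor-product B-splines by nonnegative masks that are smooth functions of the gates. For $k=q$ it retains the full approximation order with $O(L^q)$ active leaves.

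## 1. Introduction

Tensor-product B-splines are smooth, nonnegative and local, and they sum to one. Their drawback is that exponentially many of them are nonzero at a typical point. This paper shows that the drawback can be removed without losing these four properties.

### 1.1. Independence and natural dropout

Fakhoury, Fakhoury and Speleers [4] interpret an $L$-variate tensor-product spline as a probabilistic tree with $L$ levels. The univariate B-splines of a level are its *gates*, and their values form a probability vector. The probability of a leaf is the product of the gates on its path. Leaves of probability zero need not be visited, which these authors call natural dropout. They also point out that the product expresses an independence assumption that the data need not satisfy.

These two observations suggest a question. Keep the gates, but allow any joint distribution that has them as marginals. The distribution should depend smoothly on the gates, because the model is differentiated in training and in its application to differential equations. *How many leaves must then be active, and how much accuracy survives?*

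### 1.2. Sparse joint distributions

Without smoothness the answer is essentially known. For linear gates, simplex interpolation uses $L+1$ leaves instead of $2^L$ [16], and it has been used for this reason in machine learning [6]. Its analogue for more gates is the north-west corner rule of transportation theory.

For fixed marginals, Koller and Megiddo [11] constructed $k$-wise independent distributions with no more atoms than constraints. Karloff and Mansour [10] showed that this count cannot be improved in general for binary variables. These results concern one set of marginals at a time. As the marginals vary, the support switches and the probabilities have kinks.

### 1.3. Sparsity and smoothness

The differentiable trees of [7] use gates that can vanish, but still multiply them, so their worst case is exponential. Tensor networks [9] lower the cost of B-splines by restricting the weights to low rank. For linear gates, our question concerns generalized barycentric coordinates on a cube [5]. Smooth local coordinates on polygons were built in [1] by blending. In our setting, blending local solutions over a cover of minimal order multiplies their size by $qL+1$.

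We know of no earlier smooth construction within a constant factor of the pointwise count, and of no earlier lower bound for the cost of smoothness in this problem.

### 1.4. Contributions of the paper

Fix $q\ge1$ and $1\le k<L$, and put
$$R=\sum_{j=0}^k\binom Lj q^j .$$
Let $\Lambda$ be the least worst-case number of active leaves of a smooth rule that keeps any $k$ levels independent. Let $\Lambda_\pm$ be the same quantity when negative values are allowed. We prove
$$R+qL-k\le\Lambda_\pm\le R+qL,\qquad \Lambda_\pm\le\Lambda\le 2R-1 .$$
The case $k=1$ drops independence altogether, and then
$$\Lambda\in\{2qL,\;2qL+1\}.$$
Thus smoothness never more than doubles the count, and the factor two cannot be lowered in general.

We also prove $\Lambda\ge R+q^{k-1}\binom{L-2}{k-1}$. Nonnegativity therefore has a cost of its own when $k\ge3$ and $L$ is large. Finally, the sparse trees approximate with order $\min(k,q)+1$, and their derivatives converge as well.

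The table illustrates the results for cubic gates and $L=10$.

| Independence | Active leaves, continuous | Active leaves, smooth | Approximation order |
|---|---|---|---|
| $k=1$ | 31 | 60 or 61 | 2 |
| $k=2$ | 436 | 464 to 871 | 3 |
| $k=3$ | 3,676 | 3,928 to 7,351 | 4 |
| tensor product | 1,048,576 | 1,048,576 | 4 |

The upper bound rests on a connectivity version of Steinitz's theorem on interior points of convex hulls [15]. Strengthening a convexity theorem in this way is in the spirit of [8]. Passing from connectivity to a continuous selection is a classical method [2, 12].

### 1.5. Outline of the paper

Section 2 lists the standard facts we use. Section 3 defines routing rules, and Section 4 gives an explicit smooth example. The upper and lower bounds are proved in Sections 5 and 6. Section 7 treats approximation, and Section 8 states what remains open.

## 2. Preliminaries

Let $B_1,\dots,B_M$ be the B-splines of degree $q$ on the uniform open knot sequence in $[0,1]$, with spacing $h=1/(M-q)$. They are nonnegative, of class $C^{q-1}$, and sum to one. On each knot interval, $q+1$ consecutive ones form a basis of the polynomials of degree at most $q$, and the others vanish. Their $r$-th derivatives are $O(h^{-r})$. There are linear functionals $\lambda_n$ with
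$$\lambda_n(B_{n'})=\delta_{nn'},\qquad |\lambda_n(f)|\le C_q\max_{\operatorname{supp}B_n}|f|. \tag{1}$$
See [14] for these facts. We write $B_{\mathbf n}(y)=\prod_\ell B_{n_\ell}(y_\ell)$.

For $n\ge-1$, a space is *$n$-connected* if it is nonempty and its homotopy groups vanish in degrees at most $n$. For $n\le-2$ the condition is vacuous. We use four standard facts.

**(T1)** Let $n\ge0$, and let $Y\subseteq X$ be finite simplicial complexes with $Y$ being $(n-1)$-connected. Let $X'$ be $X$ with a cone over $Y$ attached. Then the pair $(X',X)$ is $n$-connected. Hence $X'$ is $n$-connected if $X$ is, and $X$ is $(n-1)$-connected if $X'$ is. The first implication is trivial for $n<0$.

**(T2)** A compact semialgebraic set has a finite triangulation in which each of finitely many given semialgebraic subsets is a union of open simplices [3, Theorem 9.2.1].

**(T3)** The independent sets of a matroid of rank $e$ form an $(e-2)$-connected simplicial complex [2].

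**(T4)** A continuous self-map of a polytope that maps every face into itself is surjective. Indeed, the straight-line homotopy to the identity preserves the boundary, so the map has degree one.

## 3. Routing rules

In this section we define the objects of the paper and rewrite their defining equations in a form that remains useful when gates vanish.

### 3.1. Definition and use in a tree

Let $\Omega=\{0,\dots,q\}^L$. Let $K$ be the set of all $b=(b_{\ell,i})$ such that $b_\ell$ is a probability vector on $\{0,\dots,q\}$ for every level $\ell$. It is a polytope of dimension $qL$.

A *pattern* is an element $\sigma\in\{0,\dots,q\}^J$, where $J=J(\sigma)$ is a set of levels. Its *order* is $|J|$. The leaves $m\in\Omega$ are the patterns of order $L$. We write $m\succeq\sigma$ if $m$ agrees with $\sigma$ on $J$, and we put $b_\sigma=\prod_{\ell\in J}b_{\ell,\sigma_\ell}$.

**Definition 3.1.** A *rule of order $k$* is a map $\rho:K\to[0,\infty)^\Omega$ such that
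$$\sum_{m\succeq\sigma}\rho_m(b)=b_\sigma\quad\text{for all patterns }\sigma\text{ of order }0,\dots,k. \tag{2}$$
Its *load* is $\max_b|\operatorname{supp}\rho(b)|$. It is *smooth* if it is $C^\infty$ on the closed polytope $K$.

By (2), $\rho_m$ vanishes wherever $b_m$ does. A *signed rule* may take negative values, but must satisfy (2) and this vanishing condition. The numbers $\Lambda$ and $\Lambda_\pm$ are the least loads of smooth rules and of smooth signed rules of order $k$. The tensor product is the rule $\rho_m=b_m$.

To use a rule in a tree, we number the gates modulo $q+1$:
$$b_{\ell,i}(y)=\sum_{n\equiv i}B_n(y_\ell).$$
At most one term of this sum is nonzero. For a leaf $\mathbf n\in\{1,\dots,M\}^L$ with residue $[\mathbf n]\in\Omega$, set
$$P_{\mathbf n}(y)=\begin{cases}\rho_{[\mathbf n]}(b(y)),&B_{\mathbf n}(y)>0,\\0,&\text{otherwise.}\end{cases}$$
The tree now outputs $\sum_{\mathbf n}w_{\mathbf n}P_{\mathbf n}(y)$. Under the distribution $P(y)$, each level has its original gates as marginal, and any $k$ levels are independent. The number of active leaves is at most the load.

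### 3.2. Masks

Let $C(b)$ be the matrix with one row for each pattern of order at most $k$, one column for each leaf, and entries
$$C(b)_{\sigma,m}=\mathbb 1[m\succeq\sigma]\prod_{\ell\notin J(\sigma)}b_{\ell,m_\ell}.$$
Note that $C(b)\mathbf 1=\mathbf 1$.

**Proposition 3.2.** The smooth signed rules of order $k$ are exactly the maps $\rho_m=\kappa_m b_m$, where the *mask* $\kappa:K\to\mathbb R^\Omega$ is smooth and
$$C(b)\kappa(b)=\mathbf 1 . \tag{3}$$
The load equals $\max_b|\operatorname{supp}\kappa(b)|$, and $\rho\ge0$ if and only if $\kappa\ge0$.

*Proof.* Near any point, $K$ is a product of lines and half-lines, and the gates that vanish at the point are the coordinates of the half-lines. Since $\rho_m$ vanishes on each facet $\{b_{\ell,m_\ell}=0\}$, Hadamard's lemma shows that $\rho_m/b_m$ extends smoothly to $K$. In the interior of $K$, (3) is (2) divided by $b_\sigma$, and $\kappa$ and $\rho$ have the same signs. The assertions extend to the boundary by continuity. ∎

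For a smooth rule we therefore have
$$P_{\mathbf n}(y)=\kappa_{[\mathbf n]}(b(y))\,B_{\mathbf n}(y). \tag{4}$$
Like $B_{\mathbf n}$, this function is $C^{q-1}$ globally and $C^\infty$ on every closed knot cell. The mask does not depend on the knots.

We next describe (3) on an open face $F$ of $K$, which may be the interior. Call a gate *dead* if it vanishes on $F$, and *live* otherwise. For a pattern $\sigma$, let $\pi(\sigma)$ be the subpattern formed by its dead gates, and let $\hat b_\sigma$ be the product of its live gates. Define
$$A^F_{\sigma,m}=\mathbb 1[\,m\succeq\sigma,\ \pi(m)=\pi(\sigma)\,],\qquad t^F_\sigma(b)=\hat b_\sigma .$$
On $F$ we have $\hat b_\sigma C(b)_{\sigma,m}=A^F_{\sigma,m}\hat b_m$. So (3) becomes a system with a constant matrix:
$$A^Fx=t^F(b),\qquad x_m=\hat b_m\kappa_m . \tag{5}$$
The matrix $A^F$ is block diagonal, with one block for each pattern $\pi$ of at most $k$ dead gates. Leaves with more than $k$ dead gates give zero columns.

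The *rank* of a set of leaves is the rank of its columns. Its *nullity* is its size minus its rank. Passing to a subset cannot increase the nullity.

**Lemma 3.3.** The matrix $A^F$ has rank $R$, and so does $C(b)$ for every $b\in K$. For $b$ in an open dense subset of $F$, the support of every solution of (5) has rank $R$.

*Proof.* Choose a live reference gate at each level. In the block $\pi$, the rows span the sums of functions of at most $k-|J(\pi)|$ of the remaining levels. The rows that avoid the reference gates form a basis of this space. Over all blocks there are $R$ such rows.

Each column of a block is the limit of the corresponding part of $t^F(b)$ as $b$ tends to a suitable vertex of $\overline F$. A span of columns is the direct sum of its parts in the blocks. So if it contains $t^F(b)$ for all $b\in F$, it has dimension $R$. Each of the finitely many smaller spans therefore contains $t^F(b)$ only on a proper algebraic subset of $F$. ∎

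### 3.3. Continuous rules

The following baseline is the count of [10, 11], combined with a triangulation.

**Proposition 3.4.** Every rule of order $k$ has load at least $R$, and some continuous rule has load $R$.

*Proof.* Take $F$ to be the interior of $K$. Then (2) reads $A^F\rho=t^F(b)$, and Lemma 3.3 gives the lower bound. For all $b\in K$, the vector $t^F(b)$ lies in the convex hull of the columns, which is a polytope of dimension $R-1$. Triangulate this polytope without new vertices, and let $\rho(b)$ be the barycentric coordinates of $t^F(b)$. ∎

**Remark 3.5.** The lower bound $R$ also holds for joint distributions tailored to B-splines, which depend on $y$ directly. Indeed, on a knot cell the vectors $(b_m(y))_m$ span $\mathbb R^\Omega$ and are polynomial in $y$, so the same argument applies. For $q=1$, a knot cell is a copy of $K$, and the two settings coincide.

## 4. Example: an explicit smooth rule

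Before proving the general result, we give a formula for $k=1$ whose load is quadratic in $L$.

Put $s_{\ell,i}=b_{\ell,0}+\dots+b_{\ell,i}$ and $s_{\ell,-1}=0$. The north-west corner rule is
$$p_m=\Big(\min_{\ell,\ell'}\,(s_{\ell,m_\ell}-s_{\ell',m_{\ell'}-1})\Big)_+ .$$
This is the length of the intersection of the intervals $[s_{\ell,m_\ell-1},s_{\ell,m_\ell}]$. It has the required marginals and at most $qL+1$ nonzero entries, but it is not differentiable.

Let $\eta^{-1}=L(qL+1)(1+2\log L)$, and choose a smooth function $\theta$ with $(u-\eta)_+\le\theta(u)\le u_+$. Define
$$\tilde p_m=\theta\Big(-\eta\log\sum_{\ell,\ell'}e^{-(s_{\ell,m_\ell}-s_{\ell',m_{\ell'}-1})/\eta}\Big).$$
Then $0\le\tilde p_m\le p_m$ and $p_m-\tilde p_m\le\eta(1+2\log L)$. Hence $\tilde p$ has total mass at least $1-1/L$.

Normalize $\tilde p$ to a distribution $\nu$ with marginals $\nu_\ell$. Since $(1-1/L)\nu_\ell\le b_\ell$, the vector
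$$r_\ell=Lb_\ell-(L-1)\nu_\ell$$
is a probability vector. Now draw a leaf from $\nu$, choose a level $\ell$ uniformly at random, and redraw the gate of that level from $r_\ell$.

The resulting distribution is smooth in $b$, and its marginals are $(1-1/L)\nu_\ell+r_\ell/L=b_\ell$. Its load is at most $(qL+1)^2$. The candidate leaves are found by sorting the numbers $s_{\ell,i}$.

## 5. Smooth rules with few active leaves

Near each point, a suitable small set of leaves carries a smooth solution of (3). We will arrange that the sets in use at any one point are nested. Blending the local solutions then costs no more than the largest of these sets.

### 5.1. A connectivity lemma

Let $(a_m)_{m\in\Omega}$ be vectors with nonnegative entries that span a space $E$ of dimension $R$, and let $t\in E$. Call $S\subseteq\Omega$ *good* if $t$ lies in the interior, relative to $E$, of
$$\operatorname{cone}(S)=\Big\{\sum_{m\in S}x_ma_m:\ x\ge0\Big\}.$$
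Equivalently, $S$ spans $E$ and $t$ is a combination of its vectors with strictly positive coefficients. Supersets of good sets are good. For a good set $S$, the removable subsets form a simplicial complex
$$\mathcal R(S)=\{D\subseteq S:\ S\setminus D\text{ is good}\}.$$

**Lemma 5.1.** Let $W\subseteq E$ be a subspace of codimension $c$. Suppose that every span of vectors $a_m$ that contains $t$ also contains $W$. If $S$ is good and $|S|=R+e$, then $\mathcal R(S)$ is $(e-c-2)$-connected.

*Proof.* If $a_m=0$ for some $m\in S$, then $\mathcal R(S)$ is a cone with apex $m$. So assume that all vectors of $S$ are nonzero.

Let $G\subseteq S$ be linearly independent modulo $W$, and let $\mathcal R(S,G)$ consist of the faces of $\mathcal R(S)$ disjoint from $G$. We show by induction on $|S\setminus G|$ that $\mathcal R(S,G)$ is $(e-c-2)$-connected. The lemma is the case $G=\emptyset$.

*Case $|G|<c$.* Since $S$ spans $E$, some $m\in S\setminus G$ keeps $G\cup\{m\}$ independent modulo $W$. By induction, $\mathcal R(S,G\cup\{m\})$ is $(e-c-2)$-connected.

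If $S\setminus\{m\}$ is not good, this complex equals $\mathcal R(S,G)$. Otherwise $\mathcal R(S,G)$ arises from it by attaching a cone over $\mathcal R(S\setminus\{m\},G)$. The latter complex is $(e-c-3)$-connected by induction, so (T1) applies.

*Case $|G|=c$.* Now $G$ and $W$ together span $E$. Put $t'=t-\varepsilon\sum_{m\in G}a_m$, with $\varepsilon>0$ so small that $t'$ is interior to the cone of every good set.

Suppose that $G\subseteq S'\subseteq S$ and $t'\in\operatorname{cone}(S')$. Then $t$ is a strictly positive combination of some set $S''$ with $G\subseteq S''\subseteq S'$. The span of $S''$ contains $t$, hence $W$, and it contains $G$. It is therefore $E$, so $S''$ and $S'$ are good.

Thus, for $G\subseteq S'\subseteq S$, the point $t'$ is interior to $\operatorname{cone}(S')$ if $S'$ is good, and outside this closed cone otherwise. Both statements persist at a nearby point $t''\in E$ that lies in no proper span of the vectors. Consider
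$$\Pi=\Big\{x\in[0,\infty)^S:\ \sum_m x_ma_m=t''\Big\}.$$
This set is bounded, because the vectors are nonnegative and nonzero. By the choice of $t''$, every nonempty face $\{x\in\Pi: x|_D=0\}$ has dimension $e-|D|$. So $\Pi$ is a simple $e$-polytope. The sets $D$ for which this face is nonempty form the boundary complex $\Sigma$ of its polar, a piecewise linear sphere of dimension $e-1$.

The complex $\mathcal R(S,G)$ is obtained from $\Sigma$ by deleting the vertices in $G$. It is a deformation retract of $\Sigma\setminus\Sigma_G$, where $\Sigma_G$ is the subcomplex induced on $G$ and has dimension at most $c-1$.

Let $-1\le i\le e-c-2$. Any map from the $i$-sphere to $\Sigma\setminus\Sigma_G$ extends to a map from the $(i+1)$-ball to $\Sigma$. Since $(i+1)+(c-1)<e-1$, general position [13, Chapter 5] lets the extension avoid $\Sigma_G$. This proves the required connectivity. ∎

### 5.2. Construction of the mask

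The loss $c$ in Lemma 5.1 can be large, but only on sets of gate vectors of small dimension, where little connectivity is needed. This balance gives the number $2R-1$.

**Theorem 5.2.** There is a smooth rule of order $k$ with load at most $2R-1$.

*Proof.* Call $S\subseteq\Omega$ *good at $b$* if its columns in $C(b)$ have rank $R$, and (3) has a solution at $b$ that is positive on $S$ and zero elsewhere. For $b$ in an open face $F$, this is goodness in the sense of Section 5.1 for the columns of $A^F$ and $t=t^F(b)$. The set $\Omega$ is good everywhere.

*Step 1: local solutions.* Let $S$ be good at $b^0$, with positive solution $\kappa^0$. Choose $R$ independent columns $I\subseteq S$. They remain independent near $b^0$. By Lemma 3.3 they span the column space of $C(b)$, which contains $\mathbf 1$. Hence
$$\kappa(b)=\kappa^0+(C_I^{\top}C_I)^{-1}C_I^{\top}\big(\mathbf 1-C(b)\kappa^0\big),\qquad C_I=C_I(b),$$
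with the correction placed in the coordinates $I$, is a smooth solution of (3). Near $b^0$ it is positive on $S$ and zero elsewhere. In particular, $U_S=\{b: S\text{ is good at }b\}$ is open in $K$.

*Step 2: a triangulation.* Let $V_S$ be the set of $b$ for which $\mathbf 1$ lies in the span of the columns $S$ of $C(b)$. The sets $U_S$, the sets $V_S$ and the open faces of $K$ are semialgebraic. By (T2), we can triangulate $K$ compatibly with all of them.

Let $\tau$ be an open simplex of dimension $j$, contained in the open face $F$. The same sets are good at all points of $\tau$. Put
$$W=\operatorname{span}\{t^F(b):\ b\in\tau\}.$$
By compatibility with the sets $V_S$, a span of columns of $A^F$ that contains one of these vectors contains $W$. The entries of $t^F(b)$ include $1$ and all live gates, and the affine hull of $\tau$ has dimension at least $j$. Therefore $\dim W\ge j+1$, and Lemma 5.1 applies with
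$$c\le R-1-j .$$

*Step 3: small good sets.* Let $X_\tau$ be the simplicial complex whose vertices are the good sets on $\tau$ of size at most $2R-1$, and whose faces are the chains of such sets under inclusion. We claim that $X_\tau$ is $(j-1)$-connected.

Add the remaining good sets one at a time, in order of increasing size. Adding $S$ attaches a cone over the complex of chains of its proper good subsets, which is the barycentric subdivision of $\mathcal R(S)$. Here $e=|S|-R\ge R$, so $e-c-2\ge j-1$. By Lemma 5.1, each cone is attached over a $(j-1)$-connected complex. The final complex is a cone with apex $\Omega$. Applying (T1) backwards proves the claim.

*Step 4: a nested cover.* If $\tau'$ is a face of $\tau$, then $X_{\tau'}\subseteq X_\tau$, because the sets $U_S$ are open. By Step 3, induction over the skeleta gives a continuous map $g$ on $K$ with $g(\overline\tau)\subseteq X_\tau$ for every $\tau$.

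Let $O_S$ be the open set on which the barycentric coordinate of $g$ at the vertex $S$ is positive. These sets cover $K$, and $O_S\subseteq U_S$. For each $b$, the sets $S$ with $b\in O_S$ form a chain, and all have size at most $2R-1$.

*Step 5: blending.* By Step 1 and compactness, $K$ has a finite open cover with the following property. Each member lies in some $O_S$ and carries a smooth nonnegative solution of (3) supported on $S$. Combine these solutions with a subordinate smooth partition of unity. The result is a smooth nonnegative solution of (3) on $K$. Its support at $b$ lies in the largest set of the chain at $b$. Proposition 3.2 completes the proof. ∎

Without the sign condition, the same construction gives a smaller bound.

**Theorem 5.3.** There is a smooth signed rule of order $k$ with load at most $R+qL$.

*Proof.* Repeat the proof, now calling a set good if it has rank $R$. Step 1 holds with $\kappa^0=0$ and without the positivity assertion. For a good set of size $R+e$, the complex $\mathcal R(S)$ consists of the independent sets of the dual of the column matroid on $S$. That dual has rank $e$, so by (T3) the complex is $(qL-1)$-connected whenever $e>qL$. Since $j\le qL$, Steps 3 to 5 hold with $R+qL$ in place of $2R-1$. ∎

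**Remark 5.4.** An analytic rule has full load $(q+1)^L$, since each $\rho_m$ equals one at a vertex of $K$. Piecewise polynomials are possible, however. The local rules in Step 1 are polynomial in $b$, because their entries in $I$ solve a system with a constant matrix and a polynomial right-hand side. For fixed knots, they can be blended in the variable $y$, using tensor-product B-splines on a sufficiently fine refinement. The functions $P_{\mathbf n}$ are then $C^{q-1}$ splines of higher degree.

## 6. The cost of smoothness

We now show that smooth rules cannot attain the load $R$. The idea is to recover a point of a face of $K$ from a vector that has only as many degrees of freedom as there are spare leaves.

**Theorem 6.1.** Every smooth signed rule of order $k<L$ has load at least $R+qL-k$.

*Proof.* Let the load be $R+e$. Let $F$ be the open face whose dead gates are the gates $0$ of the levels $1,\dots,k$. It has dimension $qL-k$. The vector $x(b)$ in (5) is smooth on $\overline F$, and (5) holds there by continuity.

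Let $\pi_0$ be the pattern of all $k$ dead gates. For $1\le\ell\le k$, let $\pi_\ell$ be $\pi_0$ without level $\ell$. Let $\partial$ be the derivative along $F$ that moves probability from gate $0$ to gate $1$ at level $k+1$. Define $z:\overline F\to\mathbb R^\Omega$ by
$$z_m=\begin{cases}x_m,&\pi(m)=\pi_0,\\ \partial x_m,&\pi(m)\in\{\pi_1,\dots,\pi_k\},\\ 0,&\text{otherwise.}\end{cases}$$

The block $\pi_0$ has a single row, on which $t^F=1$. In each block $\pi_\ell$ with $\ell\ge1$, the vector $t^F$ is affine in $b$, and one of its entries is $b_{k+1,1}$. Hence $A^Fz(b)$ does not depend on $b$. Moreover, $z(b)$ is nonzero in each of the blocks $\pi_0,\dots,\pi_k$.

On an open dense subset of $F$, the support of $x$ is locally constant and, by Lemma 3.3, has rank $R$. There it contains the support of $z$, which therefore has nullity at most $e$. For any $b\in\overline F$, the support of $z(b)$ is contained in that of $z(b')$ for all nearby $b'$. So the nullity bound holds on all of $\overline F$. Since $A^Fz$ is constant, *the image of $z$ lies in a finite union of affine spaces of dimension at most $e$.*

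Now define a point $\Gamma(z)\in\overline F$, level by level.

- For $\ell\le k$, normalize $(|z_m|)$ on the block $\pi_\ell$ to a probability distribution, and take its marginal at level $\ell$. This marginal gives no mass to gate $0$.
- For $\ell>k$, do the same with the block $\pi_0$.

Suppose that a gate $b_{\ell,i}$, live on $F$, vanishes at a point $b\in\overline F$. In the block used for level $\ell$, every $x_m$ with $m_\ell=i$ contains the factor $b_{\ell,i}$. If $\ell\le k$, the derivative $\partial$ does not act on this factor. If $\ell>k$, no derivative is taken. In both cases $z_m(b)=0$, so $\Gamma(z(b))_{\ell,i}=0$.

Thus $\Gamma\circ z$ maps every face of $\overline F$ into itself, and it is surjective by (T4). The map $\Gamma$ is locally Lipschitz where the $k+1$ blocks are nonzero, so it cannot raise Hausdorff dimension. Therefore $qL-k\le e$. ∎

For $k=1$ we have $R=qL+1$, and Theorems 5.2 and 6.1 answer the question of the introduction up to one leaf.

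**Corollary 6.2.** For $L\ge2$, the least load of a smooth rule that preserves the gates is $2qL$ or $2qL+1$. In particular, any $C^\infty$ nonnegative barycentric coordinates on the cube $[0,1]^L$ have at least $2L$ nonzero members at some point, and there are such coordinates with at most $2L+1$ nonzero members at every point.

Nonnegative rules face a second obstruction. For fixed $k\ge3$ and large $L$, the following bound exceeds the signed upper bound of Theorem 5.3.

**Proposition 6.3.** Every smooth rule of order $k<L$ has load at least $R+q^{k-1}\binom{L-2}{k-1}$.

*Proof.* Let $F$ be the open face on which levels $1$ and $2$ have the live gates $0$ and $1$, and every other level has only the live gate $0$. Put $u=b_{1,1}$ and $v=b_{2,1}$. There are $q^{k-1}\binom{L-2}{k-1}$ blocks whose pattern has order $k-1$ and avoids the first two levels. Each has four columns and rank three. On such a block, $x$ is a nonnegative $2\times2$ table with
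$$x_{10}-x_{01}=u-v,\qquad x_{11}-x_{00}=u+v-1 .$$

If an entry vanished at $u=v=1/2$, so would the other entry in its equation. Both would have an interior minimum there, and hence zero gradient, which contradicts that equation. So all four entries are positive near this point, in every such block. By Lemma 3.3, the support at some nearby point has rank $R$, and each of these blocks contributes one to its nullity. ∎

## 7. Approximation results

In this section we show that limited independence is enough to retain the approximation order of tensor-product splines.

**Theorem 7.1.** Fix a smooth rule of order $k$, and let $s=\min(k,q)$. For every $f\in C^{s+1}([0,1]^L)$ there are weights $w_{\mathbf n}$ such that, on every knot cell and for all $|\alpha|\le s$,
$$\Big|\partial^\alpha\Big(f-\sum_{\mathbf n}w_{\mathbf n}P_{\mathbf n}\Big)\Big|\le C\,h^{s+1-|\alpha|}\max_{|\beta|=s+1}\|\partial^\beta f\|_\infty .$$
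The constant $C$ depends on $L$, $q$ and the rule, but not on $h$ or $f$.

*Proof.* Let $\lambda_{\mathbf n}$ be the tensor product of the functionals in (1), and put $Qf=\sum_{\mathbf n}\lambda_{\mathbf n}(f)P_{\mathbf n}$. A monomial $y^\gamma$ with $|\gamma|\le s$ involves a set $J$ of at most $k$ variables. Since $\lambda_n(1)=1$, the number $\lambda_{\mathbf n}(y^\gamma)$ depends only on the indices $n_\ell$ with $\ell\in J$. These levels are independent under $P$, so
$$Q(y^\gamma)=\prod_{\ell\in J}\sum_{n}\lambda_n(y_\ell^{\gamma_\ell})B_n(y_\ell)=y^\gamma .$$

Let $p$ be the Taylor polynomial of $f$ of degree $s$ at a point of a given cell. Then
$$f-Qf=(f-p)-\sum_{\mathbf n}\lambda_{\mathbf n}(f-p)P_{\mathbf n}.$$
The first term satisfies the estimate by Taylor's theorem. At most $(q+1)^L$ terms of the sum contribute on the cell. By (1), their coefficients are at most $Ch^{s+1}\max_{|\beta|=s+1}\|\partial^\beta f\|_\infty$. Finally, the mask does not depend on $h$, so (4) and the chain rule give $|\partial^\alpha P_{\mathbf n}|\le Ch^{-|\alpha|}$. ∎

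Taking $k=q$ in Theorems 5.2 and 7.1 gives the following.

**Corollary 7.2.** For $L>q$, there is a nonnegative $C^{q-1}$ partition of unity $(P_{\mathbf n})$ with $\operatorname{supp}P_{\mathbf n}\subseteq\operatorname{supp}B_{\mathbf n}$ that has approximation order $q+1$. At every point, at most
$$2\sum_{j=0}^q\binom Ljq^j-1=O_q(L^q)$$
of its members are nonzero.

**Remark 7.3.** The exponent $q$ is optimal among all finite families of continuous functions whose span contains the polynomials of total degree $q$. On some set of positive measure, the same members of such a family are nonzero. The polynomials restrict injectively to that set, so there are at least $\binom{L+q}{q}$ such members.

## 8. Conclusion

The exponential number of active leaves in a B-spline tree comes from the independence assumption. Without that assumption, a smooth rule needs $2qL$ leaves, up to one. Keeping any $q$ levels independent preserves the full approximation order with polynomially many active leaves. The number of stored weights is unchanged.

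Three matters remain open. We have not decided between $2qL$ and $2qL+1$. For $k\ge2$, the signed problem is settled up to $k$ leaves, but the nonnegative one only up to a factor of two. Finally, Theorem 5.2 is an existence result: it does not bound the derivatives of the mask, or the cost of evaluating it, in terms of $L$. An explicit rule like that of Section 4, with load of optimal order for every $k$, would be the natural next step towards an implementation.
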